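# Exact accuracy and critical condition number of gradient descent with mixed precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed precision training evaluates gradients at float16 weights and accumulates the updates in a float32 master copy. It is a common remedy for the stagnation of float16, including in scientific machine learning (SciML). However, existing theory does not determine how much accuracy the master copy buys, or whether it can do harm. We answer both questions for gradient descent on smooth strongly convex losses, with the gradient evaluated exactly at the rounded weights. For condition number $\kappa$ and unit roundoff $u$, let
$$\beta=\frac{\kappa-1}{2\sqrt{\kappa}}\cdot\frac{u}{\sqrt{1+2u}}.$$
If $\beta<1$, the worst-case relative error of the averaged weights is exactly $\beta/(1-\beta)$. This is about $u\sqrt\kappa/2$, compared with about $u\kappa$ or more for pure float16. The value is the same for every admissible learning rate, and the same for truncation as for rounding to nearest. If $\beta>1$, mixed precision can diverge exponentially, however small the learning rate, although pure float16 and exact gradient descent both stay bounded. The critical condition number is about $4/u^2$. For $\kappa\ge 64/u^2$, one loss with two weights diverges from every initialization under every rounding rule.

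## 1 Introduction

Half precision reduces the time and memory needed to train neural networks, but small weight updates are lost when the weights are stored in float16. Mixed precision [1] avoids this by keeping a float32 master copy and rounding it before each gradient evaluation. Hayford, Goldman-Wetzler, Wang, and Lu [2] brought the method to physics-informed neural networks (PINNs) and deep operator networks. In their experiments, float16 loses much of the accuracy of float32, and mixed precision recovers it.

They also analyzed gradient descent with the gradient evaluated at rounded weights. For a strongly convex loss with minimizer $\theta^*$, their Corollary 1.1 states that some iterate satisfies
$$\|\theta-\theta^*\|<(2+\sqrt6)\,\kappa u\,\|\theta\|,\qquad u=2^{-11}.\tag{1.1}$$
This bounds the error in terms of $\theta^*$ only for $\kappa$ up to about 460, whereas PINN losses are often badly conditioned [3]. It says nothing about later iterates. It also does not separate the two methods, since pure float16 can achieve an error of the same order.

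The same iteration appears in quantization-aware training [4]. On uniform grids, Li et al. [5] bounded the excess loss under a bounded-domain assumption, and Eamaz [6] obtained a sharp constant for the average excess loss of a trained last layer. Nagel et al. [7] described the oscillation of weights at rounding boundaries. Li, Ma, and Cui [8] showed that gradients at rounded weights can steer training away from the walls of a loss valley.

Floating-point grids add a difficulty, because the rounding error grows with the weights. Tang, Li, and Zou [9] handle possible weight growth in Adam and Muon by letting the precision increase with the training horizon. The treatment of gradients at shifted points by Devolder, Glineur, and Nesterov [10] leads to an upper bound of order $u\sqrt\kappa$ when this quantity is small. Arguments of this kind treat rounding as an arbitrary perturbation, so they cannot show whether actual rounding attains the bound, or whether it ever causes divergence. Control-theoretic analyses of relative errors in the gradient [11] concern a different perturbation, which vanishes at the minimizer.

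Here we ask what the master copy buys, and whether mixed precision can be less stable than both of the precisions it mixes. We find the exact worst-case error, an orbit that attains it, and the exact condition number at which divergence becomes possible. To our knowledge, none of these was known. For float16, the range of guaranteed stability extends to $\kappa\approx1.68\times10^7$, and it cannot be extended further.

Sec. 2 defines the iterations, and Sec. 3 records the behavior of pure float16. Sec. 4 determines the accuracy of mixed precision, and Sec. 5 describes its failure. Sec. 6 discusses limitations. All proofs are in the appendices.

## 2 Gradient descent with floating-point weights

### 2.1 Number formats and rounding

A binary format with $p\ge2$ significant bits has unit roundoff $u=2^{-p}$. We leave the exponent unrestricted and write
$$\mathbb F=\{0\}\cup\{\pm n2^k:\ n,k\in\mathbb Z,\ 2^{p-1}\le n<2^p\}.$$
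Unbounded iterates then correspond to overflow in a real format. The gaps of $\mathbb F$ do not decrease with magnitude, and consecutive elements $0<a<b$ satisfy
$$\frac1{1-u}\le\frac ba\le1+2u.\tag{2.1}$$

The rounding map $Q$ acts on each coordinate. Unless stated otherwise, it is either rounding to nearest, with any fixed rule for ties, or truncation toward zero. The error $|Q(z)-z|$ is at most $u\min(|z|,|Q(z)|)$ in the first case and at most twice this in the second.

### 2.2 Training with mixed precision and with float16

Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex losses $\mathcal L:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, in any dimension $d$. Norms are Euclidean. We call learning rates *admissible* if
$$0<\eta_t\le\frac1{L+\mu},\qquad\sum_t\eta_t=\infty.$$

As in Ref. [2], the master copy and the gradient evaluation are treated as exact. Mixed precision gradient descent is
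$$x_t=Q(\theta_t),\qquad\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(x_t).\tag{2.2}$$
The rounded weights $x_t$ generally keep oscillating, so we also consider their average
$$\bar x_T=\frac{\sum_{t<T}\eta_tx_t}{\sum_{t<T}\eta_t}.$$
Training without a master copy, which we call pure float16 for any $p$, is
$$x_{t+1}=Q\big(x_t-\eta\nabla\mathcal L(x_t)\big),\qquad x_0\in\mathbb F^d.\tag{2.3}$$

## 3 Stagnation and stability of float16

The stagnation of Eq. (2.3) is well known [1, 12]. We record an elementary quantitative version as a baseline.

**Proposition 1.** *Let $Q$ round to nearest, let $\eta$ be an admissible constant, and put $\alpha=u/(\eta\mu)$. For every $\mathcal L\in\mathcal S_{\mu,L}$, the loss never increases along Eq. (2.3), so the iterates are bounded. If $\alpha<1$, the supremum of $\limsup_t\|x_t-\theta^*\|/\|\theta^*\|$ over initializations and losses with $\theta^*\neq0$ lies between*
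$$\frac{\alpha}{1+2u-\alpha}\qquad\text{and}\qquad\frac\alpha{1-\alpha}.$$

*Proof.* See Appendix E. ∎

Since $\alpha\ge(\kappa+1)u$, pure float16 can lose about $\log_2\kappa$ bits, and more at small learning rates. It is nevertheless stable for every $\kappa$.

## 4 Analysis of accuracy for mixed precision

Define
$$\beta=\frac{\kappa-1}{2\sqrt{\kappa}}\cdot\frac{u}{\sqrt{1+2u}},\qquad\kappa_c=\left(\frac{1+u+\sqrt{1+2u}}{u}\right)^2.$$
Then $\beta$ increases with $\kappa$ and equals 1 at $\kappa=\kappa_c$.

### 4.1 Upper bound on the error

**Theorem 1.** *Let $\kappa<\kappa_c$ and $\mathcal L\in\mathcal S_{\mu,L}$. For every initialization and all admissible learning rates, the iterates of Eq. (2.2) are bounded, and*
$$\limsup_{T\to\infty}\|\bar x_T-\theta^*\|\le\frac{\beta}{1-\beta}\,\|\theta^*\|,\tag{4.1}$$
$$\limsup_{t\to\infty}\|\theta_t-\theta^*\|\le\frac{1+u}{1-3u}\cdot\frac{\beta+15u}{1-\beta}\,\|\theta^*\|.\tag{4.2}$$

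*Proof.* See Appendix A. ∎

Unlike Eq. (1.1), Eq. (4.2) controls all late iterates. The proof uses a potential adapted to the grid. Its key quantity is the relative half-gap $(b-a)/(b+a)$ between consecutive numbers, which does not depend on the rounding rule.

### 4.2 An orbit that attains the bound

**Theorem 2.** *Let $\kappa<\kappa_c$. There is a loss in $\mathcal S_{\mu,L}$, with $d=2^p+1$ and $\theta^*\ne0$, that has the following property. For either rounding rule and every admissible constant learning rate, Eq. (2.2) has a periodic orbit with*
$$\lim_{T\to\infty}\|\bar x_T-\theta^*\|=\frac\beta{1-\beta}\,\|\theta^*\|\le\min_t\|\theta_t-\theta^*\|.$$

*Proof.* See Appendix B. ∎

The loss has a conical valley that widens away from $\theta^*$. The master weights oscillate across rounding boundaries, so the rounded weights keep landing on the valley wall. The transverse forces from the wall cancel over time. The axial forces all point away from $\theta^*$, and they balance the pull toward it.

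Theorems 1 and 2 show that the master copy roughly halves the number of bits lost to conditioning. For float16 and $\kappa=1000$, the worst-case relative error of the averaged mixed precision weights is $0.78\%$. Without the master copy, it exceeds $95\%$.

The size of the rounding error alone cannot give Theorem 1. Suppose $x_t$ may be any vector with $\|x_t-\theta_t\|\le\epsilon\|\theta_t\|$. Divergence is then possible once $2\sqrt\kappa/(\kappa+1)<\epsilon$ (Appendix D). For truncation, $\epsilon\approx2u$, so this model becomes unstable by $\kappa\approx u^{-2}$. Actual truncation is stable up to $\kappa_c\approx4u^{-2}$.

## 5 Failure of gradient descent with mixed precision

### 5.1 Divergence above the critical condition number

The error in Theorem 2 tends to infinity as $\kappa\uparrow\kappa_c$, but this does not imply divergence. That orbit keeps every weight just above a power of two, where the grid is relatively coarsest. Growing weights must also cross regions where the relative spacing is half as large. We overcome this by splitting the weights into many blocks and doubling one block at a time.

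**Theorem 3.** *Let $\kappa>\kappa_c$. For either rounding rule and every admissible constant learning rate, there are a loss in $\mathcal S_{\mu,L}$ with $\theta^*=0$, an integer $M\ge1$, and an orbit of Eq. (2.2) with*
$$\theta_{t+M}=2\theta_t\ne0\qquad\text{for all }t\ge0.$$
*Every initialization in a neighborhood of $\theta_0$ also diverges exponentially.*

*Proof.* See Appendix C. ∎

Thus $\kappa_c$ is the exact stability threshold (Table 1). This does not contradict Eq. (1.1), whose right-hand side grows with $\theta$. It also determines how much regularization guarantees stability.

**Corollary 3.1.** *Apply Eq. (2.2) to $f+\frac\lambda2\|\cdot\|^2$, where $f$ is convex with $\ell$-Lipschitz gradient, $\lambda,\ell>0$, and $0<\eta\le1/(\ell+2\lambda)$ is constant. If $\lambda>\ell/(\kappa_c-1)$, all runs are bounded for every such $f$. If $\lambda<\ell/(\kappa_c-1)$, some such $f$ has a divergent run.*

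*Proof.* The regularized losses form exactly the class $\mathcal S_{\lambda,\ell+\lambda}$. Apply Theorems 1 and 3. ∎

**Table 1. Condition numbers for common formats.** The value $\kappa_c$ is rounded to the nearest integer.

| Format | $p$ | $\kappa_c$ | $64/u^2$ |
|---|---|---|---|
| float16 | 11 | 16,793,602 | $2^{28}$ |
| bfloat16 | 8 | 264,194 | $2^{22}$ |
| FP8 (E4M3) | 4 | 1,154 | $2^{14}$ |
| FP8 (E5M2) | 3 | 322 | $2^{12}$ |

### 5.2 Divergence from every initialization with two weights

The loss in Theorem 3 has very high dimension and depends on the learning rate. At about 16 times the critical condition number, one explicit loss in the plane suffices.

**Theorem 4.** *Let $\kappa\ge64/u^2$. There are a loss $\mathcal L\in\mathcal S_{\mu,L}$ on $\mathbb R^2$, a unit vector $e$, and a constant $a>0$ such that*
$$\langle e,\nabla\mathcal L(x)\rangle\le-a(1+\|x\|)\qquad\text{for every }x\in\mathbb F^2.\tag{5.1}$$
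*Hence the iteration $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(x_t)$ diverges for every $\theta_0$, every sequence $x_t\in\mathbb F^2$, and all positive learning rates with $\sum_t\eta_t=\infty$.*

*Proof.* See Appendix D. ∎

The example uses the fact that floating-point vectors miss some directions, a property studied by Zadeh and Constantinides [13]. We place the valley along a missing direction.

Because the points $x_t$ are arbitrary, neither stochastic rounding of the weights nor error feedback prevents divergence. Adding momentum does not help, since positive combinations of the gradients still have a negative component along $e$. The run diverges even from $\theta_0=\theta^*$. On the same loss, exact gradient descent converges and pure float16 never increases the loss.

### 5.3 Quadratic losses

This failure cannot be detected from a quadratic model of the loss.

**Proposition 2.** *If $\mathcal L\in\mathcal S_{\mu,L}$ is quadratic, then for every $\kappa$ and all admissible learning rates, the iterates of Eq. (2.2) are bounded and $\bar x_T\to\theta^*$.*

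*Proof.* See Appendix E. ∎

The absence of an error floor for quadratic losses was noted on uniform grids in Ref. [5]. Here it shows that both the bias in Theorem 2 and the divergence require a nonconstant Hessian.

## 6 Conclusions

The master copy improves accuracy but gives up unconditional stability. Below $\kappa_c$, it reduces the worst-case error from order $u\kappa$ to exactly $\beta/(1-\beta)$. Above $\kappa_c$, it permits a divergence that neither pure float16 nor exact gradient descent can exhibit, and a smaller learning rate does not raise the threshold.

The results have several limitations. They concern the model of Ref. [2], so they omit rounding inside backpropagation and do not cover Adam. They are worst-case statements, and we do not claim that typical SciML losses attain them. The divergence is also slow: by Eq. (A.3), doubling the norm of a large weight vector takes at least order $u^{-2}$ steps, which makes it most relevant to bfloat16 and FP8. We have not determined whether all runs are bounded at exactly $\kappa=\kappa_c$, or the threshold in each fixed dimension.

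## Appendix A. Proof of Theorem 1

Throughout the appendices, we write
$$c=\frac{L+\mu}2,\qquad\gamma_t=c\eta_t\le\frac12,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad v=\frac u{1+u},\qquad S=\|\theta^*\|.$$
Then
$$\beta=\frac{\rho}{\sqrt{1-\rho^2}}\cdot\frac v{\sqrt{1-v^2}},$$
so $\beta<1$ is equivalent to $\rho^2+v^2<1$.

**Lemma 1.** *There is a continuous function $\psi:\mathbb R\to\mathbb R$ such that*
$$|\psi(z)-Q(\theta)|\le\max\{v|Q(\theta)|,\ 2|z-\theta|\}\qquad\text{for all }z,\theta\in\mathbb R.\tag{A.1}$$
*In particular, $|\psi(z)-z|\le3u|z|$.*

*Proof.* Denote the right-hand side of Eq. (A.1) by $r(z,\theta)$. Let $a=Q(\theta)<b=Q(\theta')$. We claim that $b-a\le r(z,\theta)+r(z,\theta')$ for every $z$.

If $a$ and $b$ are consecutive in $\mathbb F$, they are nonzero and have the same sign. Then Eq. (2.1) gives $b-a\le v(|a|+|b|)$. Otherwise, it suffices to show that $b-a\le2(\theta'-\theta)$.

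- For rounding to nearest, choose $y\in\mathbb F$ with $a<y<b$. Then $\theta\le(a+y)/2$ and $\theta'\ge(y+b)/2$.
- For truncation with $a\le0\le b$, we have $\theta\le a$ and $\theta'\ge b$.
- For truncation with $0<a<b$, let $y$ be the successor of $a$. The gaps do not decrease, so $\theta'-\theta\ge b-y\ge(b-a)/2$. The case $a<b<0$ is symmetric.

This proves the claim. Following the idea of McShane's extension formula [14], set
$$\psi(z)=\sup_\theta\,\{Q(\theta)-r(z,\theta)\}.$$
By the claim, $Q(\theta)-r(z,\theta)\le\psi(z)\le Q(\theta)+r(z,\theta)$ for every $\theta$. As a finite-valued supremum of 2-Lipschitz functions, $\psi$ is continuous. Taking $\theta=z$ gives $|\psi(z)-z|\le v|Q(z)|+|Q(z)-z|\le3u|z|$. ∎

**The potential.** Put $w_t=x_t-\nabla\mathcal L(x_t)/c$, so that $\theta_{t+1}=\theta_t+\gamma_t(w_t-x_t)$. We use the standard inequality [15, Theorem 2.1.12]
$$\langle\nabla\mathcal L(x),x-\theta^*\rangle\ge\frac{\mu L}{L+\mu}\|x-\theta^*\|^2+\frac1{L+\mu}\|\nabla\mathcal L(x)\|^2.$$
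Expanding $\|w_t-\theta^*\|^2$ then gives
$$\|w_t-\theta^*\|\le\rho\|x_t-\theta^*\|.\tag{A.2}$$
Define
$$W(\theta)=2\sum_{i=1}^d\int_{\theta_i^*}^{\theta_i}\big(\psi(z)-\theta_i^*\big)\,dz.$$
Consider one coordinate and one step, drop the indices, and put $\Delta=\gamma(w-x)$. By Eq. (A.1) and $2\le1/\gamma$,
$$\int_\theta^{\theta+\Delta}(\psi(z)-x)\,dz\le\int_0^{|\Delta|}\Big[\frac y\gamma+\Big(v|x|-\frac y\gamma\Big)_+\Big]dy\le\frac{\Delta^2}{2\gamma}+\frac{\gamma v^2x^2}2.$$
This coordinate therefore changes $W$ by at most
$$2(x-\theta^*)\Delta+\frac{\Delta^2}\gamma+\gamma v^2x^2=\gamma\big[(w-\theta^*)^2-(x-\theta^*)^2+v^2x^2\big].$$
Summing over the coordinates and using Eq. (A.2), we obtain
$$W(\theta_{t+1})-W(\theta_t)\le\gamma_t\big[v^2\|x_t\|^2-(1-\rho^2)\|x_t-\theta^*\|^2\big].\tag{A.3}$$
This holds for every $\kappa$. With $R=\|\theta-\theta^*\|$, integrating the bound $|\psi(z)-z|\le3u|z|$ along the segment from $\theta^*$ to $\theta$ gives
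$$|W(\theta)-R^2|\le3uR^2+6uSR.\tag{A.4}$$
Since $u\le1/4$, the potential $W$ is bounded below.

**Boundedness and Eq. (4.2).** Let $B=v/\sqrt{1-\rho^2}<1$, and fix any $A>S/(1-B)$. There are two kinds of steps.

If $\|x_t-\theta^*\|>BA$, then
$$\|x_t-\theta^*\|-B\|x_t\|\ge B\big((1-B)A-S\big)=:\delta>0.$$
By Eq. (A.3), $W$ decreases by at least $\gamma_t(1-\rho^2)\delta^2$.

If $\|x_t-\theta^*\|\le BA$, then $\|x_t\|\le A$ and $\|\theta_t-\theta^*\|\le hA$, where $h=B+2u\le3/2$. Eqs. (A.3) and (A.4) give
$$W(\theta_{t+1})\le(h^2+3uh^2+6uh+u^2)A^2\le(B+8u)^2A^2.$$

Since $W$ is bounded below and $\sum_t\gamma_t=\infty$, a step of the second kind occurs. After it, $W(\theta_t)\le(B+8u)^2A^2$ at all times. By Eq. (A.4), $R=\|\theta_t-\theta^*\|$ then satisfies
$$R\big[(1-3u)R-6uA\big]\le(B+8u)^2A^2,$$
which forces $(1-3u)R\le(B+14u)A$. Thus the iterates are bounded.

The function $B=\sqrt{v^2+(1-v^2)\beta^2}$ is convex in $\beta\in[0,1]$, so $B\le\beta+(1-\beta)v$. Hence $B\le\beta+u$ and $1-B\ge(1-\beta)/(1+u)$. Letting $A\downarrow S/(1-B)$ proves Eq. (4.2).

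**Proof of Eq. (4.1).** Take a sequence $T\to\infty$ that realizes the upper limit. Pass to a subsequence along which $\bar x_T\to m$ and the $\eta_t$-weighted average of $\|x_t-m\|^2$ tends to some $\sigma^2$. Put $E=\|m-\theta^*\|$.

The sums $\sum_{t<T}\gamma_t(w_t-x_t)=\theta_T-\theta_0$ are bounded, so the weighted average of $w_t$ also tends to $m$. Jensen's inequality and Eq. (A.2) give $E^2\le\rho^2(E^2+\sigma^2)$, that is,
$$(1-\rho^2)E^2\le\rho^2\sigma^2.\tag{A.5}$$
Summing Eq. (A.3), dividing by $\sum_{t<T}\gamma_t$, and passing to the limit gives
$$(1-\rho^2)E^2+(1-\rho^2-v^2)\sigma^2\le v^2\|m\|^2.$$
The coefficient of $\sigma^2$ is positive. Multiplying by $\rho^2$ and using Eq. (A.5), we get
$$(1-\rho^2)(1-v^2)E^2\le\rho^2v^2\|m\|^2.$$
Therefore $E\le\beta\|m\|\le\beta(E+S)$, which proves Eq. (4.1). ∎

## Appendix B. Proof of Theorem 2

We first construct a loss and an oscillation, both of which are used again later.

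**The conical valley.** Let $e$ be a unit vector. Define $\phi\in(0,\pi/4)$ by $\tan\phi=1/\sqrt\kappa$, so that $\cos2\phi=\rho$. Let $K$ be the closed convex cone with axis $e$ and half-angle $\phi$, and put
$$G(y)=\frac\mu2\|y\|^2+\frac{L-\mu}2\operatorname{dist}(y,K)^2.$$
The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex with 1-Lipschitz gradient $I-P_K$, where $P_K$ is the projection onto $K$. Hence $G\in\mathcal S_{\mu,L}$, with minimizer 0. Losses built from squared distances to convex sets were used in Ref. [16] to produce cycles of the heavy-ball method.

**Lemma 2.** *Let $y\ne0$ make an angle $\chi$ with $e$.*

1. *If $\chi=2\phi$, then $\nabla G(y)=c\,(y-\langle y,e\rangle e)$.*
2. *If $2\phi<\chi_0\le\pi/2$ and $\chi\ge\chi_0$, then $-\langle e,\nabla G(y)\rangle\ge\sqrt{L\mu}\,\sin(\chi_0-2\phi)\,\|y\|$.*

*Proof.* We have
$$\nabla G(y)=Ly-(L-\mu)P_Ky=c\,[\,y-\rho(2P_Ky-y)\,].$$
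Write $y=\|y\|(\cos\chi\,e+\sin\chi\,e')$ with a unit vector $e'\perp e$. For $\phi\le\chi\le\phi+\pi/2$, the vector $2P_Ky-y$ is the reflection of $y$ in the nearest boundary ray of $K$:
$$2P_Ky-y=\|y\|\big(\cos(2\phi-\chi)\,e+\sin(2\phi-\chi)\,e'\big).$$
At $\chi=2\phi$, this gives part 1. Since $c\sin2\phi=\sqrt{L\mu}$, throughout this range it gives
$$-\langle e,\nabla G(y)\rangle=c\|y\|\big[\cos2\phi\cos(\chi-2\phi)-\cos\chi\big]=\sqrt{L\mu}\,\sin(\chi-2\phi)\,\|y\|.$$
For $\chi\ge\phi+\pi/2$, we have $P_Ky=0$, so
$$-\langle e,\nabla G(y)\rangle\ge L\sin\phi\,\|y\|=\sqrt{L\mu}\,\sin(\pi/2-\phi)\,\|y\|.$$
The last two displays prove part 2. ∎

**The oscillation.** Fix $\gamma=c\eta\le1/2$. Let $s=1+u$ for rounding to nearest, and $s=1+2u$ for truncation. In both cases, $Q=1$ on $(s-u,s)$ and $Q=1+2u$ on $(s,s+u)$.

For integers $0<n<N$, set $q=n/N$, $H=1+2uq$, and $\tau=2u\gamma/N$. Define $z_t\in\mathbb R^N$ by
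$$(z_t)_i=s+\tau\Big(j-N+n+\frac12\Big),\qquad j=(i+nt)\bmod N\in\{0,\dots,N-1\}.$$
Each coordinate follows the circle rotation familiar from sigma-delta modulation with constant input [17]. Since $N\tau\le u$,
$$\frac\tau2\le|(z_t)_i-s|\le u-\frac\tau2.\tag{B.1}$$
Put $y_t=Q(z_t)$. If $j<N-n$, the entry rounds to 1 and its next increment is $n\tau$. Otherwise, it rounds to $1+2u$ and its next increment is $(n-N)\tau$. With $\mathbf 1$ denoting the vector of ones, this says
$$z_{t+1}=z_t-\gamma(y_t-H\mathbf 1).\tag{B.2}$$
Exactly $n$ entries of $y_t$ equal $1+2u$. Its projection onto the span of $\mathbf 1$ is therefore $H\mathbf 1$, and its angle $\omega(q)$ with $\mathbf 1$ satisfies
$$\tan\omega(q)=\frac{2u\sqrt{q(1-q)}}{1+2uq}.$$
At $q_*=1/(2+2u)$, we have $H=1+v$ and
$$\tan\omega(q_*)=\frac u{\sqrt{1+2u}}=\beta\tan2\phi.\tag{B.3}$$

**Completion of the proof.** Take $n=2^{p-1}$ and $N=2^p+1=1/v$, so that $q=q_*$. Let
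$$e=\mathbf 1/\sqrt N,\qquad\theta^*=(1-\beta)H\mathbf 1,\qquad\mathcal L(\theta)=G(\theta-\theta^*).$$
Subtracting $\theta^*$ from $y_t$ multiplies its axial component by $\beta$. By Eq. (B.3), $y_t-\theta^*$ makes the angle $2\phi$ with $e$. Lemma 2 gives $\nabla\mathcal L(y_t)=c(y_t-H\mathbf 1)$, so $\theta_t=z_t$ is a periodic orbit by Eq. (B.2).

Summing Eq. (B.2) over a period shows that $\bar x_T\to H\mathbf 1=\theta^*/(1-\beta)$. This is the claimed equality. Finally, the mean entry of $z_t$ is
$$s-\frac\tau2\ge1+u-\frac{uv}2\ge1+v=H.$$
Hence $\|z_t-\theta^*\|\ge\|H\mathbf 1-\theta^*\|$ for every $t$. ∎

## Appendix C. Proof of Theorem 3

We prescribe a doubling sequence that is almost an orbit of a slightly better conditioned loss. We then correct the gradient near each rounded iterate.

**Parameters.** Since $\beta>1$, Eq. (B.3) gives $\cos\omega(q_*)<\rho$. Choose $\varepsilon>0$ and an open interval $I\subset(0,1)$ around $q_*$ on which $\cos\omega(q)\le\rho-\varepsilon$. Choose a prime $N$ and an integer $n$ such that
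$$N\ge\Big(\frac{320}{\gamma\varepsilon}\Big)^2,\qquad q=\frac nN\in I.$$
Let $z_t$ and $y_t$ be the corresponding sequences from Appendix B. Put $M=N^2/u^2$, which is an integer multiple of $N$.

Let $G_0$ be the conical loss on $\mathbb R^N$ with axis $\mathbf 1/\sqrt N$ and constants
$$L_0=c(1+\cos\omega(q))\le L-c\varepsilon,\qquad\mu_0=c(1-\cos\omega(q))\ge\mu+c\varepsilon.\tag{C.1}$$
Its cone has half-angle $\omega(q)/2$, and $(L_0+\mu_0)/2=c$. By Lemma 2 and Eq. (B.2),
$$\eta\nabla G_0(2^ky_t)=2^k(z_t-z_{t+1})\qquad\text{for all }k\in\mathbb Z.\tag{C.2}$$
On $(\mathbb R^N)^M$, let $\mathcal L_0$ be the sum of $G_0$ over the $M$ blocks. Then $\mathcal L_0\in\mathcal S_{\mu_0,L_0}$.

**The prescribed sequence.** For $t\ge0$ and $0\le j<M$, put $k_j(t)=\lfloor(t+j)/M\rfloor$ and $k(t)=\lfloor t/M\rfloor$. Define the blocks of $\theta_t$, and hence of $x_t=Q(\theta_t)$, by
$$\theta_t^{(j)}=2^{k_j(t)}z_t,\qquad x_t^{(j)}=2^{k_j(t)}y_t.$$
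Since $N$ divides $M$, we have $\theta_{t+M}=2\theta_t$.

Between times $t$ and $t+1$, exactly one exponent $k_j$ increases, from $k(t)$ to $k(t)+1$. By Eq. (C.2), the defect
$$\xi_t=\frac{\theta_t-\theta_{t+1}}\eta-\nabla\mathcal L_0(x_t)$$
equals $-2^{k(t)}z_{t+1}/\eta$ in that block and vanishes in the others. The entries of $z_{t+1}$ lie in $(0,2)$, so
$$\|\xi_t\|\le2^{k(t)}\,\frac{2\sqrt N}\eta.\tag{C.3}$$

**Separation of the rounded iterates.** We claim that
$$\|x_t-x_{t'}\|\ge2^{k(t)}\,\frac N4\qquad\text{for }0\le t'<t.\tag{C.4}$$
If $k_j(t)>k_j(t')$, then every entry of block $j$ differs between the two times by at least
$$2^{k_j(t)}\Big(1-\frac{1+2u}2\Big)\ge\frac{2^{k(t)}}4.$$
When $t-t'\ge N$, this applies to at least $N$ blocks, and so to at least $N^2$ entries. This gives Eq. (C.4).

Now let $0<t-t'<N$. Then $y_t$ is a nontrivial cyclic shift of the nonconstant vector $y_{t'}$. Since $N$ is prime, $y_t\ne y_{t'}$. Whether or not its exponent has changed, every block therefore has an entry that differs by at least $2^{k(t)}\min(2u,1/4)\ge2^{k(t)}u$. The distance is at least $2^{k(t)}u\sqrt M=2^{k(t)}N$, which again gives Eq. (C.4).

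**Correction of the gradient.** Put $r_t=2^{k(t)}N/8$. By Eq. (C.4), the open balls with centers $x_t$ and radii $r_t$ are disjoint. Since $\|x_t\|\ge2^{k(t)}\sqrt{NM}\ge8r_t$, they avoid a neighborhood of 0, and each bounded set meets only finitely many of them. Define
$$b_t(x)=\langle\xi_t,x-x_t\rangle\Big(1-\frac{\|x-x_t\|^2}{r_t^2}\Big)_+^2,\qquad\mathcal L=\mathcal L_0+\sum_{t\ge0}b_t.$$
Each $b_t$ is continuously differentiable, vanishes outside its ball, and satisfies $\nabla b_t(x_t)=\xi_t$. Inside the ball, with $y=(x-x_t)/r_t$,
$$r_t\nabla^2b_t=-4(1-\|y\|^2)\big(\xi_ty^\top+y\xi_t^\top+\langle\xi_t,y\rangle\,\mathrm{Id}\big)+8\langle\xi_t,y\rangle yy^\top.$$
By Eq. (C.3) and the choice of $N$,
$$\|\nabla^2b_t\|\le\frac{20\|\xi_t\|}{r_t}\le\frac{320}{\eta\sqrt N}\le c\varepsilon.$$
The balls are disjoint, so integration along segments shows that $\sum_tb_t$ has a $c\varepsilon$-Lipschitz gradient. By Eq. (C.1), $\mathcal L\in\mathcal S_{\mu,L}$. Moreover, $\nabla\mathcal L(0)=0$ and $\eta\nabla\mathcal L(x_t)=\theta_t-\theta_{t+1}$. Thus $\theta^*=0$, and $(\theta_t)$ is an orbit of Eq. (2.2).

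Finally, let $\|\zeta\|_\infty<\tau/2$. All exponents $k_j(t)$ are nonnegative, so Eq. (B.1) gives $Q(\theta_t+\zeta)=x_t$ for every $t$. Hence $(\theta_t+\zeta)$ is also an orbit. ∎

## Appendix D. Proof of Theorem 4

By Eq. (2.1), no point of $\mathbb F^2$ lies strictly between the rays through $(1,1)$ and $(1-u,1)$. Let $e$ be the unit bisector of these rays, and let $2\chi_0$ be the angle between them. Every nonzero $x\in\mathbb F^2$ makes an angle of at least $\chi_0$ with $e$. Also,
$$\chi_0=\frac12\int_{1-u}^1\frac{dz}{1+z^2}>\frac u4\ge\frac2{\sqrt\kappa}>2\phi.$$

Take $\mathcal L(\theta)=G(\theta-e)$, where $G$ has axis $e$. Let $x\in\mathbb F^2$ and $y=x-e$. Subtracting $e$ lowers the axial component and preserves the transverse one. So $y$ makes an angle of at least $\chi_0$ with $e$, and this is also true for $x=0$. In addition, $\|y\|\ge\sin\chi_0$, and hence
$$1+\|x\|\le2+\|y\|\le\Big(1+\frac2{\sin\chi_0}\Big)\|y\|.$$
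Part 2 of Lemma 2 now gives Eq. (5.1) with
$$a=\frac{\sqrt{L\mu}\,\sin(\chi_0-2\phi)}{1+2/\sin\chi_0}.$$
Therefore $\langle e,\theta_T\rangle\ge\langle e,\theta_0\rangle+a\sum_{t<T}\eta_t\to\infty$. ∎

The same lemma proves the statement about arbitrary perturbations in Sec. 4.2. Suppose that $\sin2\phi=2\sqrt\kappa/(\kappa+1)<\epsilon<1$, and put $\chi_0=\arcsin\epsilon$. Take $\mathcal L=G$ on $\mathbb R^2$ and $\theta_0=e$. Obtain $x_t$ by rotating $\theta_t$ through $\pm\chi_0$ and scaling it by $\cos\chi_0$. Then $\|x_t-\theta_t\|=\epsilon\|\theta_t\|$, and one of the two signs puts $x_t$ at an angle of at least $\chi_0$ from $e$. With that sign, Lemma 2 gives $\langle e,\theta_{t+1}\rangle\ge(1+a'\eta_t)\langle e,\theta_t\rangle$ for a constant $a'>0$, so the iterates diverge.

## Appendix E. Proofs of Propositions 1 and 2

**Proposition 1.** Put $g_t=\nabla\mathcal L(x_t)$ and $\Delta_t=x_{t+1}-x_t$. Since $x_t\in\mathbb F^d$ and $Q$ selects a nearest point, $\|\Delta_t+\eta g_t\|\le\|\eta g_t\|$. Thus $\langle g_t,\Delta_t\rangle\le-\|\Delta_t\|^2/(2\eta)$, and smoothness gives
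$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\frac12\Big(\frac1\eta-L\Big)\|\Delta_t\|^2\le\mathcal L(x_t)-\frac\mu2\|\Delta_t\|^2.$$
So the iterates are bounded and $\Delta_t\to0$. The bound on the rounding error gives
$$\eta\mu\|x_t-\theta^*\|\le\eta\|g_t\|\le u\|x_{t+1}\|+\|\Delta_t\|.$$
Hence $E=\limsup_t\|x_t-\theta^*\|$ satisfies $E\le\alpha(E+S)$, which is the upper bound.

For the lower bound, take $\mathcal L(\theta)=\frac\mu2(\theta-\theta^*)^2$ with $\theta^*=1+2u-\alpha'$ and $0<\alpha'<\alpha$. At $x_0=1+2u$, the update has size $\eta\mu\alpha'<u$, so it is rounded away. The relative error remains $\alpha'/(1+2u-\alpha')$. Let $\alpha'\uparrow\alpha$. ∎

**Proposition 2.** Let $D$ be the Hessian. Put $y_t=\theta_t-\theta^*$, $\tilde y_t=x_t-\theta^*$, and $U_t=y_t^\top D^{-1}y_t$. Since $\eta_tL\le1$ and $\|x_t-\theta_t\|\le\|\theta_t\|/2$,
$$\begin{aligned}U_{t+1}-U_t&=-2\eta_t\langle y_t,\tilde y_t\rangle+\eta_t^2\,\tilde y_t^\top D\tilde y_t\\&\le\eta_t\big(\|x_t-\theta_t\|^2-\|y_t\|^2\big)\\&\le\eta_t\Big(\tfrac14(\|y_t\|+S)^2-\|y_t\|^2\Big).\end{aligned}$$
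If $\|y_t\|>S$, then $U$ decreases. Otherwise, $U_{t+1}\le S^2/\mu+S^2/L$. The iterates are therefore bounded, and
$$D(\bar x_T-\theta^*)=\frac{\theta_0-\theta_T}{\sum_{t<T}\eta_t}\to0.\qquad∎$$
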